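# On the Number of Passes Needed for Feature Selection under the Irrepresentable Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a set of $s$ relevant features has irrepresentable constant $\mu<1$ and smallest eigenvalue $\rho>0$. Greedy least squares regression then identifies it when the coefficients exceed a multiple of the noise level, but it scans all $d$ features $s$ times. We show that a greedy algorithm with averaged residuals has the same guarantee, up to a factor of two in signal strength, with a number of scans of order

$$\min\left\{s,\ \left(\frac{s\ln^2(eR)}{\rho(1-\mu)^2}\right)^{1/3}\right\},$$

where $R$ is the ratio of the largest to the smallest nonzero coefficient magnitude.

For $\rho\le 3/4$ we prove two matching worst-case lower bounds, which hold even without noise. For deterministic procedures that access the design by computing correlations and reading a limited number of columns, the order is optimal in all four parameters. For fixed $\mu\in(0,1)$, it is also optimal among all randomized procedures that stream the features with memory at most a small multiple of $d/(s^7\ln d)$, once the sample size exceeds a multiple of $s^3\ln d/(\mu\rho)^2$.

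## 1. Introduction

Consider the regression model

$$\mathbf y=X\bar\beta+\mathbf z, \tag{1}$$

where $X=[\mathbf x_1,\ldots,\mathbf x_d]\in\mathbb R^{n\times d}$ is a fixed design, $\mathbf z$ is noise, and $\bar\beta$ is sparse. We wish to find $\bar F=\mathrm{supp}(\bar\beta)$. Zhang (2009) proved that greedy least squares regression does so for coefficients of the order of the noise level, under two conditions on the design at $\bar F$. Each greedy step examines every column and adds only one. This paper asks how many of these passes over the columns are necessary.

Columns are normalized so that $\|\mathbf x_j\|_2=1$. Our coefficients are therefore $\sqrt n$ times those of Zhang (2009). For $F\subset\{1,\ldots,d\}$, we write $X_F$ for the corresponding submatrix, and $\hat\beta_X(F,\mathbf y)$ for a least squares solution supported on $F$. The two design quantities are

$$\mu_X(F)=\max_{j\notin F}\|(X_F^TX_F)^{-1}X_F^T\mathbf x_j\|_1,\qquad \rho_X(F)=\lambda_{\min}(X_F^TX_F).$$

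Our upper and lower bounds are expressed through

$$T(s,\rho,\mu,R)=\min\left\{s,\ \left(\frac{s\ln^2(eR)}{\rho(1-\mu)^2}\right)^{1/3}\right\}.$$

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. We use the convention $0^0=1$.

## 2. Related work

Greedy least squares regression is also called orthogonal matching pursuit (OMP). Tropp (2004) showed that $\mu_X(\bar F)<1$ makes it succeed in $|\bar F|$ steps without noise, and Zhang (2009) extended this to model (1).

Several methods select many features in one step. CoSaMP converges geometrically, but under a two-sided restricted isometry condition on all small sets (Needell and Tropp, 2009). The block method of Yu et al. (2024) divides the number of steps by the block size under a strengthened recovery condition. Stagewise weak selection (Blumensath and Davies, 2009) takes every feature whose correlation is a given fraction of the largest. We show in Section 3 that it can still need $s/2$ steps.

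Our procedure is given in Figure 1. It retains the refitting step and the stopping rule of OMP, but selects features with a running average of the residuals.

> **Input:** $X$, $\mathbf y$, $\epsilon>0$ and $\theta\in(0,1)$
>
> let $F^{(0)}=\emptyset$, $\beta^{(0)}=0$ and $\mathbf q_0=0$
>
> **for** $k=1,2,\ldots$
>
> 1. let $\mathbf r_k=\mathbf y-X\beta^{(k-1)}$
> 2. **if** $\|X^T\mathbf r_k\|_\infty\le\epsilon$, **return** $F^{(k-1)}$ and $\beta^{(k-1)}$
> 3. let $\alpha_k$ be the largest $\alpha\in[0,1]$ with $\|X^T((1-\alpha)\mathbf q_{k-1}+\alpha\mathbf r_k)\|_\infty\le\epsilon$
> 4. let $\mathbf q_k=(1-\alpha_k)\mathbf q_{k-1}+\alpha_k\mathbf r_k$
> 5. let $F^{(k)}=F^{(k-1)}\cup\{j:|\mathbf x_j^T\mathbf q_k|>\theta\epsilon\}$ and $\beta^{(k)}=\hat\beta_X(F^{(k)},\mathbf y)$

*Figure 1: Greedy Least Squares Regression with Averaged Residuals*

The procedure combines two existing ideas. The line search from a feasible point, followed by selection of nearly active constraints, comes from the Blitz method for Lasso (Johnson and Guestrin, 2015, 2018). A cube root already occurs in the progress bound of the 2015 paper. Selection by accumulated residuals comes from the inverse scale space method, which Osher et al. (2016) analyzed under our two design conditions. Our argument against false selections follows theirs. Their sufficient signal strength contains a factor $\ln s$ that is absent here.

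The closest complexity results concern $\ell_2$-$\ell_1$ matrix games. Karmarkar et al. (2026) solve them to accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-2/3})$ products by $X$ and $X^T$, matching the deterministic lower bound of Kornowski and Shamir (2025). Taking $\varepsilon\approx\sqrt{\rho/s}$ gives the exponent $1/3$ for approximate $\ell_1$-constrained least squares. Like that algorithm and the method of Carmon et al. (2020), our analysis balances step size against progress. The game results do not treat support recovery at the noise level, and their hard instances are not required to satisfy the design conditions above. Our bounds also have no hidden logarithmic factors.

Our lower bounds use the resisting oracle method (Nemirovski and Yudin, 1983) and the standard round-by-round analysis of pointer chasing (Nisan and Wigderson, 1993; Yehudayoff, 2020). The new ingredient is a family of designs, given in Lemma 7, that makes these methods apply with prescribed $\mu$, $\rho$ and $R$. We know of no earlier matching bounds on the number of passes under the conditions of Zhang (2009).

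## 3. Feature Selection using Averaged Residuals

The assumption is that of Zhang (2009), with named bounds on its parameters.

**Assumption 1** *The following hold.*

- *The columns of $X$ have unit norm.*
- *The set $\bar F=\mathrm{supp}(\bar\beta)$ satisfies $1\le|\bar F|\le s$, $\mu_X(\bar F)\le\mu<1$ and $\rho_X(\bar F)\ge\rho>0$.*
- *The noise coordinates are independent, and $\mathbf Ee^{tz_i}\le e^{\sigma^2t^2/2}$ for all $i$ and $t$.*

For $\eta\in(0,0.5)$, let $\nu=\sigma\sqrt{2\ln(2d/\eta)}$. A round is one iteration of the loop in Figure 1.

**Theorem 1** *Let Assumption 1 hold, and run the algorithm in Figure 1 with $\theta=(1+\mu)/2$. Suppose that*

$$\epsilon\ge\frac{2\nu}{1-\mu},\qquad \min_{j\in\bar F}|\bar\beta_j|\ge\frac{3\epsilon}{\rho},\qquad \|\bar\beta\|_\infty\le R\min_{j\in\bar F}|\bar\beta_j|.$$

*With probability at least $1-2\eta$, the algorithm stops within $C\,T(s,\rho,\mu,R)$ rounds, and returns $\bar F$ together with an estimate $\hat\beta$ satisfying*

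$$\|\hat\beta-\bar\beta\|_\infty\le\sigma\sqrt{2\ln(2|\bar F|/\eta)/\rho}.$$

This follows from a result that allows arbitrarily small coefficients, proved in Appendix B.

**Theorem 2** *Let Assumption 1 hold, and run the algorithm in Figure 1 with $\theta\in(\mu,1)$ and $\epsilon\ge\nu/(\theta-\mu)$. With probability at least $1-2\eta$, all of the following hold.*

- *Every $F^{(k)}$ is contained in $\bar F$, and the algorithm stops by round $|\bar F|+1$. If $F^{(k)}=\bar F$, it stops in round $k+1$.*
- *For every $\tau\ge3\epsilon/\rho$, with $R_\tau=\max\{1,\|\bar\beta\|_\infty/\tau\}$, there is $k\le C\,T(s,\rho,\theta,R_\tau)$ such that*

$$|\bar F- F^{(k)}|\le2\,|\{j\in\bar F:|\bar\beta_j|<\tau\}|.$$

- $\|\hat\beta_X(\bar F,\mathbf y)-\bar\beta\|_\infty\le\sigma\sqrt{2\ln(2|\bar F|/\eta)/\rho}$.

Theorem 1 is the case $\theta=(1+\mu)/2$ and $\tau=\min_{j\in\bar F}|\bar\beta_j|$. The choice $\tau=3\epsilon/\rho$ gives the bound on missed features in Theorem 2 of Zhang (2009). That theorem requires $\epsilon>\nu/(1-\mu)$, and each such $\epsilon$ is allowed here when $\theta$ is close enough to one.

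A round needs only one product with the full design, namely $X^T\mathbf r_k$, because $X^T\mathbf q_k$ can be updated from it. With an incremental QR factorization, the total cost in Theorem 1 is $O(ndT+ns^2)$, compared with $O(nds)$ for OMP. For fixed $\mu$, $\rho$ and $R$, the number of scans falls from $s$ to $O(s^{1/3})$.

The following noiseless example explains why we average. Let $X_{\bar F}^TX_{\bar F}$ be the $s\times s$ tridiagonal matrix with diagonal $1$ and off-diagonal $-2/5$, so that $\rho_X(\bar F)\ge1/5$. Let all nonzero coefficients equal one, and let the other columns be orthogonal to $X_{\bar F}$. Given the bound $\mu=1/2$, the natural stagewise rule selects the features whose current correlation exceeds half the maximum.

After the first $k$ and last $k$ features are projected out, only the two end entries on the diagonal of the remaining Gram matrix have changed. They follow the recursion $x\mapsto1-4/(25x)$ from $x=1$, and so remain at least $4/5$. The residual correlations are thus at least $2/5$ at the ends and exactly $1/5$ in the interior. The rule selects at most two features per round.

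## 4. Optimality of the Number of Rounds

We consider two ways of accessing the design. Neither restricts computation time.

**Definition 3** *Let $\mathcal C(s,\rho,\mu,R,b)$ be the class of pairs $(X,\bar\beta)$ that satisfy the first two items of Assumption 1 and have $b\le|\bar\beta_j|\le Rb$ for $j\in\bar F$. A procedure is given these parameters and has free access to $\mathbf y$.*

*A* correlation procedure *with budget $Q$ works in rounds. In each round it submits a batch of at most $Q$ vectors $\mathbf a$, receives $X^T\mathbf a$ for each, and then reads at most $Q$ columns, chosen one after another.*

*A* streaming procedure *with memory $M$ sees $\mathbf x_1,\ldots,\mathbf x_d$ in order during each pass. It knows its position in the stream and has free access to random bits. Between arrivals it retains at most $M$ bits and at most $M$ columns with their indices. Its output is computed from its final memory.*

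OMP and the algorithm in Figure 1 are deterministic correlation procedures. So are the usual deterministic forward-backward, hard thresholding and working set methods, as long as they work with a limited number of columns. On the event of Theorem 1, our algorithm needs only the budget $Q=s$.

**Theorem 4** *Let $0\le\mu<1$, $0<\rho\le3/4$, $R\ge1$, $b>0$ and $Q\ge1$. Suppose that $1\le p\le c\,T(s,\rho,\mu,R)$. There are dimensions $n,d\le5Qps$ for which every deterministic correlation procedure with $p$ rounds and budget $Q$ returns a wrong feature set on some noiseless problem in $\mathcal C(s,\rho,\mu,R,b)$.*

**Proof** Apply Lemma 7 in Appendix A with $L=p+1$. It provides the relevant columns $\mathbf g_{t,l}=\mathbf u_t+\boldsymbol\zeta_{t,l}$, in $L$ layers of $m$ columns. We give $\mathbf g_{t,l}$ the coefficient $b\lambda^{t-L}\in[b,Rb]$. Then $\mathbf y$ is a fixed multiple of $\mathbf e_0$, so only $\mathbf e_0$ must be chosen in advance.

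Divide the indices into groups $J_{t,l}$, one for each relevant column. A group has one element if $t=1$, and $Qp+2$ elements otherwise. Call a direction *fresh* if it is orthogonal to every vector submitted so far and every direction chosen so far. With $n=Qp+d+s$, there is room for all the fresh directions used below, and $n,d\le5Qps$.

We assign columns to indices as the procedure runs. At the start of round $r$, all indices in layers below $r$ are assigned, and each $J_{r,l}$ has exactly one unassigned index. After the batch is submitted, we proceed as follows.

1. Choose fresh directions for $\mathbf e_r$ and for the simplex of layer $r$. Assign $\mathbf g_{r,l}$ to the remaining index of $J_{r,l}$.
2. For each submitted $\mathbf a$, answer truthfully at assigned indices. At an unassigned index in layer $t>r$, answer $\mu^{t-r}\mathbf a^T\mathbf w_{r-1}$.
3. When an unassigned index in layer $t>r$ is read, assign it the column $\mu^{t-r}\mathbf u_r+\mathbf h$, where $\mathbf h$ is fresh and makes the norm one.
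4. At the end of the round, apply the assignment in step 3 to all but one of the unassigned indices in each $J_{r+1,l}$.

After round $p$, choose the last simplex fresh and assign the columns $\mathbf g_{L,l}$.

We check that the answers in step 2 are correct for the final design. The index in question eventually receives a column $\mu^{t-r'}\mathbf u_{r'}+\mathbf h$ with $r\le r'\le t$. The case $r'=t$, $\mathbf h=\boldsymbol\zeta_{t,l}$ covers relevant columns. The vector $\mathbf a$ is orthogonal to $\mathbf h$ and to $\mathbf e_r,\mathbf e_{r+1},\ldots$. By Lemma 7(a), its inner product with the column is $\mu^{t-r'}\mu^{r'-r}\mathbf a^T\mathbf w_{r-1}$, as reported.

The projection of an irrelevant column onto the relevant span has the form

$$\mu^{t-r}\mathbf u_r=\frac{\mu^{t-r}}m\sum_{l=1}^m\mathbf g_{r,l},\qquad t>r.$$

Hence $\mu_X(\bar F)\le\mu$, and the problem belongs to the class.

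Before step 4 of the last round, $J_{L,1}$ has at least two unassigned indices. Either may become the relevant one, and the procedure sees the same answers in both cases. It is wrong in at least one of them. ■

Theorems 1 and 4 determine the optimal number of rounds in this model up to an absolute constant. They also tell us when the $s$ rounds of OMP are of optimal order: precisely when $\ln(eR)$ is at least of order $s(1-\mu)\sqrt\rho$. Examples are $R=2^s$, $\rho=s^{-2}$, and $\mu=1-1/s$.

Theorem 4 does not cover randomization or products $X\beta$ with dense $\beta$. The next result allows randomization and arbitrary operations on the columns, and limits the memory instead. It rules out even approximate screening.

**Theorem 5** *Let $0<\mu<1$, $0<\rho\le3/4$, $R\ge1$ and $b>0$. Suppose that*

$$1\le p\le c\,T(s,\rho,0,R),\qquad 1\le M\le\frac{c\,d}{s^7\ln d},\qquad n\ge\frac{Cs^3\ln d}{\mu^2\rho^2}.$$

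*Fix any noise distribution. For every randomized streaming procedure with $p$ passes and memory $M$ whose output $\hat F$ has at most $d/50$ elements, there is a problem in $\mathcal C(s,\rho,\mu,R,b)$ with*

$$\mathbf E|\hat F\cap\bar F|\le|\bar F|/10.$$

**Proof** Apply Lemma 7 with $0$ in place of $\mu$ and with $L=40p$. In this case $\mathbf w_{t-1}$ is a multiple of $\mathbf e_{t-1}$. Let $N=\lfloor d/(Lm)\rfloor$ and $\delta=\mu\rho/s$. By Hoeffding's inequality for random sign vectors, there are unit vectors $\boldsymbol\varphi_1,\ldots,\boldsymbol\varphi_N$ in dimension $\lceil5\delta^{-2}\ln d\rceil$ whose pairwise inner products have magnitude at most $\delta$.

Draw independent uniform permutations $\pi_1,\ldots,\pi_L$ of $\{1,\ldots,N\}$. Set $v_0=1$ and $v_t=\pi_t(v_{t-1})$. Block $t$ of the design consists of the unit vectors

$$\mathbf x_{t,l,i}=(\mathbf w_{t-1}+\boldsymbol\zeta_{t,l})\otimes\boldsymbol\varphi_i-\tfrac1{16}\,\mathbf e_t\otimes\boldsymbol\varphi_{\pi_t(i)},\qquad l\le m,\ i\le N.$$

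Order the blocks as $L,L-1,\ldots,1$. To reach $d$ columns, append to block 1 copies of a fixed unit vector orthogonal to the tensor product space. The condition on $n$ provides enough dimensions. The relevant indices are $(t,l,v_{t-1})$, with coefficients $b\lambda^{t-L}$.

In a relevant column, $\mathbf e_t$ is always paired with $\boldsymbol\varphi_{v_t}$, and the simplex of layer $t$ with $\boldsymbol\varphi_{v_{t-1}}$. The relevant columns are therefore an isometric copy of the $\mathbf g_{t,l}$. It follows that $\rho_X(\bar F)\ge\rho$, and that $X\bar\beta$ is a fixed multiple of $\mathbf e_0\otimes\boldsymbol\varphi_1$.

In an irrelevant column, each component is paired with a different label, since $\pi_t$ is injective. By Cauchy–Schwarz, its inner product with any relevant column has magnitude at most $\delta$. Thus

$$\mu_X(\bar F)\le\sqrt s\cdot\rho^{-1}\cdot\sqrt s\,\delta=\mu,$$

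and every choice of permutations gives a problem in the class.

The response and the random bits are independent of the permutations, so we condition on them. We also append idle passes, which leave the memory unchanged, until there are $L$ passes. Let $Z_t$ consist of $v_0,\ldots,v_{t-1}$ and the memory contents at all block boundaries up to the start of block $t$ in pass $t$. A stored column is specified by its index and one label. Hence the entropy of $Z_t$ is at most $\Lambda=CL^2M\ln d$.

Given $Z_t$, the permutations remain independent. Indeed, specifying $Z_t$ imposes conditions that each involve just one permutation: a transition of the memory across a block, or an equation $\pi_u(v_{u-1})=v_u$. Moreover, $Z_{t+1}$ is a function of $Z_t$ and $(\pi_u)_{u\ne t+1}$, because block $t+1$ is not read in between. So $\pi_{t+1}$ has the same law given $Z_{t+1}$ as given $Z_t$.

Let $\Gamma_t$ be the expected total variation distance between the law of $v_t$ given $Z_t$ and the uniform law. Then $\Gamma_1=0$. Let $\Delta_t(i)\in[0,1]$ be the distance from uniform of the law of $\pi_{t+1}(i)$ given $Z_t$. The preceding paragraph and Lemma 8 yield

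$$\Gamma_{t+1}=\mathbf E\Delta_t(v_t)\le\Gamma_t+\frac1N\sum_{i=1}^N\mathbf E\Delta_t(i)\le\Gamma_t+2(\Lambda/N)^{1/4}.$$

Here $L\le s$ and $N\ge d/(2s)$, so the condition on $M$ makes $L^4\Lambda/N$ as small a constant as we wish. In particular Lemma 8 applies, and $\Gamma_t\le1/100$ for all $t$.

For $p+1\le t<L$, the output is a function of $Z_t$. Therefore

$$P\big((t+1,l,v_t)\in\hat F\big)\le\frac1{100}+\frac{\mathbf E|\{i:(t+1,l,i)\in\hat F\}|}N.$$

We sum over $t$ and $l$, and count the first $p+1$ layers as found. Since $NLm\ge d/2$,

$$\frac{\mathbf E|\hat F\cap\bar F|}{Lm}\le\frac{p+1}L+\frac1{100}+\frac{d/50}{NLm}\le\frac1{20}+\frac1{100}+\frac1{25}=\frac1{10}.$$

This bound remains true after averaging over the noise and the random bits. It therefore holds for some fixed choice of the permutations. ■

Our algorithm attains this bound for fixed $\mu$. A round takes two passes: one finds the column that limits $\alpha_k$, and the other collects the new features. The limiting column is always selected (Lemma 9), so all $\mathbf r_k$, $\alpha_k$ and $\mathbf q_k$ can be recomputed from the selected columns and the rounds in which they entered. Memory $O(s\ln(2s))$ thus suffices on the event of Theorem 1. Finally, $T(s,\rho,\mu,R)\le(1-\mu)^{-2/3}T(s,\rho,0,R)$.

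## 5. Conclusion

Under the conditions of Zhang (2009), with $\mu$, $\rho$ and the coefficient ratio fixed, features at the noise level can be selected in $O(s^{1/3})$ scans. For $\rho\le3/4$, the worst-case number of rounds for deterministic correlation procedures is of order $T(s,\rho,\mu,R)$. The dependence on $s$, $\rho$ and $R$ also cannot be improved by randomized streaming procedures, in the range of memory and sample size in Theorem 5.

We have not determined the optimal dependence on $1-\mu$ for streaming procedures. The streaming lower bound also uses an unfavorable column order, and does not address columns that arrive in random order.

## Appendix A. Auxiliary Lemmas

The first lemma restates Lemmas 9 and 10 of Zhang (2009) in our normalization.

**Lemma 6** *Let Assumption 1 hold, and put $\beta'=\hat\beta_X(\bar F,\mathbf y)$ and $\mathbf z'=\mathbf y-X\beta'$. With probability at least $1-2\eta$,*

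$$\|X^T\mathbf z'\|_\infty\le\nu,\qquad\|\beta'-\bar\beta\|_\infty\le\sigma\sqrt{2\ln(2|\bar F|/\eta)/\rho}.$$

**Proof** For fixed $\mathbf a$, we have $P(|\mathbf a^T\mathbf z|>\sigma\|\mathbf a\|_2t)\le2e^{-t^2/2}$. Apply this to the projections of the $\mathbf x_j$ orthogonal to the span of $X_{\bar F}$, which have norm at most one. Apply it also to the rows of $(X_{\bar F}^TX_{\bar F})^{-1}X_{\bar F}^T$, which have norm at most $\rho^{-1/2}$. A union bound finishes the proof. ■

The next lemma constructs the relevant features for both lower bounds. They form a chain in which all directions but the first cancel in the response. Each link is replicated, which raises the smallest eigenvalue without disturbing the cancellation.

**Lemma 7** *Let $0\le\mu<1$, $0<\rho\le3/4$ and $R\ge1$. Let $L$ be an integer with $2\le L\le c\,T(s,\rho,\mu,R)$. There are an integer $m\ge2$ with $Lm\le s$, a number $\lambda\in[R^{-1/L},1]$, and numbers $\psi_0,\ldots,\psi_{L-1}$ with the following properties.*

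*Take any orthonormal $\mathbf e_0,\ldots,\mathbf e_{L-1}$, put $\mathbf e_L=0$, and define*

$$\mathbf w_t=\frac1{16}\sum_{i=0}^t\mu^{t-i}\psi_i\mathbf e_i\quad(0\le t<L),\qquad\mathbf u_t=\mathbf w_{t-1}-\frac{\mathbf e_t}{16}\quad(1\le t\le L).$$

*Then $\|\mathbf u_t\|_2\le1/2$. For each $t$, let $\boldsymbol\zeta_{t,1},\ldots,\boldsymbol\zeta_{t,m}$ be the vertices of a regular simplex centered at zero, each with squared norm $1-\|\mathbf u_t\|_2^2$. Place these simplices in mutually orthogonal $(m-1)$-dimensional spaces, orthogonal to all $\mathbf e_i$. Define the unit vectors $\mathbf g_{t,l}=\mathbf u_t+\boldsymbol\zeta_{t,l}$. Then:*

*(a) For $1\le r\le t$, the projection of $\mathbf u_t$ onto $\mathrm{span}(\mathbf e_0,\ldots,\mathbf e_{r-1})$ is $\mu^{t-r}\mathbf w_{r-1}$.*

*(b) The sum $\sum_{t,l}\lambda^t\mathbf g_{t,l}$ is a multiple of $\mathbf e_0$, with a factor depending only on the parameters.*

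*(c) The Gram matrix of the $\mathbf g_{t,l}$ has smallest eigenvalue at least $\rho$.*

**Proof** Put $\gamma=1-\mu$, $K=\ln(eR)$ and $\lambda=\max\{1-\gamma/2,R^{-1/L}\}$. Define

$$D_t=\sum_{k=t+1}^L\mu^{k-t-1}\lambda^k\quad(0\le t<L),\qquad\psi_0=1,\qquad\psi_t=\frac{\lambda^t}{D_t}\quad(1\le t<L).$$

Claim (a) is immediate from the definitions.

Let $\kappa=\mu\lambda$, so that $1-\kappa\le3\gamma/2$. For $\Sigma_k=1+\kappa+\cdots+\kappa^{k-1}$, we have $1=(1-\kappa)\Sigma_k+\kappa^k$, and hence $1/\Sigma_k\le1-\kappa+1/k$. Since $D_{i-1}=\lambda^i\Sigma_{L-i+1}$,

$$\frac{\lambda^i}{D_{i-1}}\le\frac{3\gamma}2+\frac1{L-i+1}\qquad(1\le i\le L). \tag{2}$$

As $\lambda\ge1/2$, it follows that $\psi_t\le3\gamma+2/(L-t)$ for $t\ge1$. Thus

$$16\|\mathbf w_t\|_2\le1+\frac{3\gamma}{\sqrt{1-\mu^2}}+\frac{2\pi}{\sqrt6}<7,$$

which gives $\|\mathbf u_t\|_2\le1/2$.

For $f\in\mathbb R^L$, write $16\sum_tf_t\mathbf u_t=\sum_{i=0}^{L-1}\chi_i\mathbf e_i$, and set $G_t=\sum_{k>t}\mu^{k-t-1}f_k$. Then

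$$\chi_0=G_0,\qquad\chi_t=\psi_tG_t-f_t\quad(1\le t<L).$$

When $f_t=\lambda^t$, we have $G_t=D_t$, so $\chi_t=0$ for $t\ge1$. Each simplex sums to zero, and (b) follows.

To prove (c), we first recover $f$ from $\chi$. For $1\le t<L$,

$$G_{t-1}=(\mu+\psi_t)G_t-\chi_t,\qquad D_{t-1}=(\mu+\psi_t)D_t.$$

Therefore $G_t/D_t=(G_{t-1}+\chi_t)/D_{t-1}$, and

$$f_t+\chi_t=\lambda^t\left(\frac{\chi_0}{D_0}+\sum_{i=1}^t\frac{\chi_i}{D_{i-1}}\right). \tag{3}$$

With $\chi_L=0$, this also holds for $t=L$, because $f_L=G_{L-1}$ and $D_{L-1}=\lambda^L$.

Let $W$ be the lower triangular matrix with entries $W_{ti}=\lambda^t/D_{i-1}$ for $1\le i\le t\le L$. By (2),

$$0\le W_{ti}\le\frac{3\gamma}2\lambda^{t-i}+\frac1{L-i+1}.$$

The first term defines a triangular matrix of operator norm at most $3\gamma\ell/2$, where $\ell=\sum_{k=0}^{L-1}\lambda^k$. The second, after transposition and reversal of the indices, maps a sequence to its running averages. Hardy's inequality states that this map has norm at most 2 on $\ell_2$. The right side of (3) is $W$ applied to $(\chi_0+\chi_1,\chi_2,\ldots,\chi_L)$, so

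$$\|f\|_2\le\left(1+\sqrt2\,(3\gamma\ell/2+2)\right)\|\chi\|_2\le(4+3\gamma\ell)\|\chi\|_2.$$

If $\lambda=1-\gamma/2$, then $\gamma\ell\le2$. Otherwise $\lambda=R^{-1/L}\ge1/2$, so $1-\lambda\ge\ln R/(2L)$ and $\ell\le L\min\{1,2/\ln R\}\le3L/K$. In both cases,

$$\|f\|_2\le160\,(1+\gamma L/K)\,\Big\|\sum_tf_t\mathbf u_t\Big\|_2. \tag{4}$$

Take $m=\max\{2,\lceil160^2\rho(1+\gamma L/K)^2\rceil\}$. Then $Lm\le C(L+\rho\gamma^2L^3/K^2)$, which is at most $s$ when $c$ is small enough. Given coefficients $f_{t,l}$, let $\bar f_t$ be their mean in layer $t$. By orthogonality and (4),

$$\begin{aligned}
\Big\|\sum_{t,l}f_{t,l}\mathbf g_{t,l}\Big\|_2^2
&=m^2\Big\|\sum_t\bar f_t\mathbf u_t\Big\|_2^2+\frac m{m-1}\sum_{t,l}\|\boldsymbol\zeta_{t,1}\|_2^2(f_{t,l}-\bar f_t)^2\\
&\ge\rho m\sum_t\bar f_t^2+\frac34\sum_{t,l}(f_{t,l}-\bar f_t)^2\ \ge\ \rho\sum_{t,l}f_{t,l}^2.
\end{aligned}$$

This proves (c). ■

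The last lemma is a standard entropy estimate. It says that a short description reveals little about a typical value of a random permutation. Entropy is measured in nats.

**Lemma 8** *Let $\pi$ be a uniform permutation of $\{1,\ldots,N\}$, and let $Z$ be a discrete random variable with $H(Z)\le\Lambda$, where $1\le\Lambda\le N/16$. Let $\Delta(i)$ be the total variation distance between the law of $\pi(i)$ given $Z$ and the uniform law. Then*

$$\frac1N\sum_i\mathbf E\Delta(i)\le2(\Lambda/N)^{1/4}.$$

**Proof** Let $k=\lceil\sqrt{\Lambda N}\rceil\le N/2$. For any set $S$ of $k$ indices,

$$\sum_{i\in S}H(\pi(i)\mid Z)\ge\sum_{j=0}^{k-1}\ln(N-j)-\Lambda\ge k\ln N-\frac{k^2}N-\Lambda.$$

Averaging over $S$ bounds the mean of the mutual informations $I(\pi(i);Z)$ by $k/N+\Lambda/k\le3\sqrt{\Lambda/N}$. The inequalities of Pinsker and Jensen give the claim. ■

## Appendix B. Proof of Theorem 2

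The proof compares two effects of the step size. A small $\alpha_k$ means that some new feature is strongly correlated with the residual, so the squared error drops sharply. On the other hand, the sum of the $\alpha_k$ is bounded while the squared error stays at one scale, because $X^T\mathbf q_k$ must remain in a cube. Hölder's inequality turns these two facts into a cube root bound at each scale. We then sum over the scales.

We work on the event of Lemma 6, which already gives the last claim of the theorem. Let

$$E_k=\|X(\beta'-\beta^{(k-1)})\|_2^2.$$

**Lemma 9** *On this event, $F^{(k)}\subset\bar F$ for all $k$. If the algorithm does not stop in round $k$, then $\alpha_k\in(0,1)$, any column that limits $\alpha_k$ is newly selected, and*

$$E_k-E_{k+1}\ge(1-\theta)^2\epsilon^2/\alpha_k^2.$$

**Proof** By construction, $\|X^T\mathbf q_k\|_\infty\le\epsilon$ for all $k$. Suppose that $F^{(k-1)}\subset\bar F$. Each residual so far is $\mathbf z'$ plus a vector in the span of $X_{\bar F}$. Hence $\mathbf q_k=t\mathbf z'+\mathbf v$, with $t\in[0,1]$ and $\mathbf v$ in that span. Since $X_{\bar F}^T\mathbf z'=0$, we have for $j\notin\bar F$

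$$|\mathbf x_j^T\mathbf q_k|\le\nu+|\mathbf x_j^TX_{\bar F}(X_{\bar F}^TX_{\bar F})^{-1}X_{\bar F}^T\mathbf q_k|\le\nu+\mu\epsilon\le\theta\epsilon.$$

The first claim follows by induction.

If the algorithm does not stop, then $\alpha_k<1$. A column $j$ that limits the line search satisfies $\varsigma\,\mathbf x_j^T\mathbf q_k=\epsilon<\varsigma\,\mathbf x_j^T\mathbf r_k$ for some sign $\varsigma$. Thus $j\in F^{(k)}$. The residual is orthogonal to the columns already selected, so $j\notin F^{(k-1)}$, and therefore $|\mathbf x_j^T\mathbf q_{k-1}|\le\theta\epsilon$. It follows that

$$\alpha_k|\mathbf x_j^T\mathbf r_k|\ge(1-\theta)\epsilon.$$

Adding the unit column $\mathbf x_j$ and refitting reduces $\|\mathbf r_k\|_2^2=E_k+\|\mathbf z'\|_2^2$ by at least $(\mathbf x_j^T\mathbf r_k)^2$. ■

Every round that does not stop adds a relevant feature, which proves the first claim of the theorem.

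For the second claim, let $U_k=\bar F-F^{(k-1)}$, and let $b^{(k)}$ equal $\beta'$ on $U_k$ and zero elsewhere. Then

$$E_k\ge\rho\|b^{(k)}\|_2^2,\qquad\mathbf r_k^TXb^{(u)}=E_k\quad\text{for all }u\le k. \tag{5}$$

The inequality follows from the eigenvalue condition. For the identity, note that $b^{(u)}$ and $\beta'-\beta^{(k-1)}$ differ only on $F^{(k-1)}$, where $X^T\mathbf r_k$ vanishes, and that $\mathbf r_k=\mathbf z'+X(\beta'-\beta^{(k-1)})$.

Fix $\tau\ge3\epsilon/\rho$, and put $a=11\tau/30$ and $A=2\tau R_\tau$. Since $\nu\le\epsilon$ and $\rho\le1$,

$$\rho a\ge1.1\,\epsilon,\qquad\|\beta'-\bar\beta\|_\infty\le\nu/\sqrt\rho\le\tau/3,\qquad\|\beta'\|_\infty\le A.$$

Let $k_*$ be the first round with $E_k\le\rho a\|b^{(k)}\|_1$. Such a round exists, since (5) gives $E_k\le\epsilon\|b^{(k)}\|_1$ in the stopping round.

In round $k_*$, the inequality in (5) and Cauchy–Schwarz give $\|b^{(k_*)}\|_2\le a\sqrt{|U_{k_*}|}$. Therefore

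$$\sum_{j\in U_{k_*}}\bar\beta_j^2\le(a+\tau/3)^2|U_{k_*}|=0.49\,\tau^2|U_{k_*}|.$$

At least half the elements of $U_{k_*}$ thus have $|\bar\beta_j|<\tau$. So $F^{(k_*-1)}$ satisfies the required bound on missed features, and it remains to bound $k_*-1$.

**Rounds at one scale.** Let $\xi=21/22$ and $\omega_i=\xi^i$ for $i\in\mathbb Z$. Phase $i$ consists of the rounds $k<k_*$ with $\omega_{i+1}<E_k\le\omega_i$. These rounds are consecutive, and every round before $k_*$ belongs to a phase. Let $n_i$ be the length of phase $i$.

Consider a nonempty phase with first round $u$. Put $B_i=\|b^{(u)}\|_1$ and $\phi_k=\mathbf q_k^TXb^{(u)}$. Since $u<k_*$, we have $B_i\le\omega_i/(\rho a)$, and hence

$$|\phi_k|\le\epsilon B_i\le\tfrac{10}{11}\,\omega_i\qquad\text{for all }k.$$

For each round $k$ of the phase, (5) now implies

$$\phi_k-\phi_{k-1}=\alpha_k(E_k-\phi_{k-1})\ge\alpha_k\omega_i/22.$$

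Summing this inequality and that of Lemma 9 over the phase, we obtain

$$\sum_k\alpha_k\le\frac{44\,\epsilon B_i}{\omega_i},\qquad\sum_k\alpha_k^{-2}\le\frac{\omega_i}{(1-\theta)^2\epsilon^2}.$$

Hölder's inequality gives $n_i^3\le(\sum_k\alpha_k)^2\sum_k\alpha_k^{-2}$. Define $h_i=B_i\sqrt{\rho/(s\omega_i)}$, with $h_i=0$ for an empty phase. Then

$$n_i\le13\left(\frac s{\rho(1-\theta)^2}\right)^{1/3}h_i^{2/3}. \tag{6}$$

**Summing over the scales.** For a nonempty phase $i$, let $S_i$ be the set of features that are missing at its start but not at the start of the next nonempty phase. For the last nonempty phase, let $S_i$ contain all features missing at its start. For empty phases, let $S_i=\emptyset$.

These sets are disjoint, so $\sum_i|S_i|\le s$. By (5) and Cauchy–Schwarz, $\|\beta'_{S_l}\|_1\le\sqrt{|S_l|\omega_l/\rho}$. For a nonempty phase we have $B_i=\sum_{l\ge i}\|\beta'_{S_l}\|_1$. Consequently, for every $i$,

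$$h_i\le\sum_{l\ge i}\xi^{(l-i)/2}\sqrt{|S_l|/s}.$$

The triangle inequality in $\ell_2$ yields

$$\sum_ih_i^2\le(1-\sqrt\xi)^{-2}. \tag{7}$$

In addition, $B_i\le sA$ and $B_i\le\omega_i/(\rho a)$ give

$$h_i^2\le\min\left\{\frac{\rho sA^2}{\omega_i},\ \frac{\omega_i}{\rho sa^2}\right\}. \tag{8}$$

Let $I=\{i:\rho sa^2\le\omega_i\le\rho sA^2\}$. Since $A/a\le6R_\tau$, we have $|I|\le C\ln(eR_\tau)$. By (8), the terms $h_i^{2/3}$ with $i\notin I$ are dominated by two geometric series whose sum is an absolute constant. By (7) and Hölder's inequality,

$$\sum_{i\in I}h_i^{2/3}\le|I|^{2/3}\Big(\sum_ih_i^2\Big)^{1/3}\le C\ln^{2/3}(eR_\tau).$$

Summing (6), we conclude that

$$k_*-1\le C\left(\frac{s\ln^2(eR_\tau)}{\rho(1-\theta)^2}\right)^{1/3}.$$

We also have $k_*-1\le s$ by the first claim. Hence $k_*-1\le C\,T(s,\rho,\theta,R_\tau)$, which completes the proof. ■
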